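# Settling time of a neurodynamic approach to convex optimization problems with Gaussian bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how long the distance-penalty neural network of Qin, Liu, Xue and Wang takes when its compact convex constraint set is fixed and the linear term of its objective is standard Gaussian. The answer is governed by the Gaussian width $w$ of the constraint set. For linear programming over any polytope in $\mathbb R^n$, $n\ge2$, with $N\ge2$ vertices, the probability that the settling time is finite and exceeds $t$ is asymptotic to $C/t$. The constant $C$ is computed exactly for every initial point and every penalty parameter. When the penalty parameter exceeds the norm of the linear term, the worst settling time over feasible initial points has a median between constant multiples of $w$ and $w\log N$, and both orders occur. For an arbitrary convex objective, the quadratic growth constant is smaller than $r$ with probability at most $wr$, and the limit of this probability divided by $r$, as $r\to0$, is identified.

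*Keywords:* Neurodynamic approach, distance penalty, convergence in finite time, Łojasiewicz inequality, Gaussian width.

## 1. Introduction

Consider the convex program

$$\text{minimize}\quad f_b(x)=f(x)+\langle b,x\rangle\qquad\text{subject to}\quad x\in\Omega,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $\Omega\subset\mathbb R^n$ is a compact convex set with more than one point, and $b\in\mathbb R^n$ is called the bias. Qin et al. (2016) solve (1) by the neural network

$$\dot x(t)\in-\partial F_\lambda(x(t)),\qquad F_\lambda=f_b+\lambda d_\Omega,\qquad x(0)=x_0.\tag{2}$$

Here $d_\Omega$ is the distance to $\Omega$, and their time constant $\sigma$ is set to $1$. For large $\lambda$, they show that the state becomes feasible in finite time and converges to an optimal solution. For subanalytic data they obtain rates from the Łojasiewicz exponent, using Bolte et al. (2007). Forti et al. (2006) treated a related network in this way, and Langlois et al. (2026) recently described the feasible trajectories of linear and quadratic programs piece by piece.

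An exponent says whether the settling time is finite, but not how large it is. In a circuit, $f$, $\Omega$ and $\lambda$ are built in, while the input $b$ changes from one run to the next. It is therefore natural to ask: *what is the distribution of the settling time of (2) under a random input?*

The closest probabilistic results concern other questions. Ben-Hur et al. (2003) analyze an interior flow, and Xiong (2025) a primal-dual algorithm, for linear programs whose constraints are also random. Bolte et al. (2011) show that almost every linear objective grows quadratically on a compact convex set, without estimating the constant. Isolation lemmas such as that of Beier & Vöcking (2006) give estimates for discrete feasible sets. Friedlander et al. (2025) use the same model as this paper, a fixed polytope with Gaussian cost, to bound the threshold of exact regularization. Remark 1 below sharpens their bound for inscribed polytopes.

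Let $b$ be standard Gaussian, let $h(u)=\max_{x\in\Omega}\langle u,x\rangle$, and let $w=\mathbb E\,h(b)$. Our main result concerns $f=0$ and a polytope $\Omega$ in dimension $n\ge2$. For every $x_0$ and every $\lambda>0$, the settling time $T$ of (2) satisfies

$$\lim_{t\to\infty}t\,\mathbb P(t<T<\infty)=w\,\mathbb P(\chi_{n-1}<\lambda)+\frac{\rho_n(\lambda)}2\,\mathbb E\big(d_\Omega(x_0)+\langle U,x_0\rangle-h(U)\big)_+.\tag{3}$$

Here $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$, $\rho_k$ is its density, and $U$ is uniform on the unit sphere. The first term does not depend on the initial point. The second comes from a conservation law special to the distance penalty. We also prove bounds valid at every time, and rates for arbitrary convex data without subanalyticity.

Section 2 collects the tools. Section 3 estimates the growth constant of (1). Section 4 treats linear programs and gives examples, and Section 5 concludes. Two longer proofs are placed in the Appendix.

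## 2. Preliminaries

Throughout, $D$ is the diameter of $\Omega$, $R$ is its circumradius, $N_\Omega$ is its normal cone, and $\varphi$ is the standard Gaussian density.

### 2.1. Subgradient flows and distance function

**Lemma 2.1.** (Brézis (1973)) *Let $F$ be proper, lower semicontinuous and convex, with $\partial F(x_0)\ne\emptyset$. Then $\dot x\in-\partial F(x)$, $x(0)=x_0$, has a unique solution on $[0,\infty)$, and $\frac d{dt}F(x)=-\|\dot x\|^2$ almost everywhere. For $z\in\operatorname{dom}F$,*

$$\frac12\frac d{dt}\|x-z\|^2\le F(z)-F(x),\qquad F(x(t))-F(z)\le\frac{\|x_0-z\|^2}{2t}.\tag{4}$$

*If $x$ and $x'$ are solutions for $F+\langle b,\cdot\rangle$ and $F+\langle b',\cdot\rangle$, then*

$$\|x(t)-x'(t)\|\le\|x(0)-x'(0)\|+t\|b-b'\|.\tag{5}$$

Outside $\Omega$, the function $d_\Omega$ is differentiable and $\|\nabla d_\Omega\|=1$. On $\Omega$ we have $\partial d_\Omega(x)\subset N_\Omega(x)$.

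### 2.2. Gaussian width

The width $w$ is translation invariant and monotone under inclusion. A segment of length $D$ has width $D/\sqrt{2\pi}$, so $D\le\sqrt{2\pi}\,w$. We use three classical facts.

**Lemma 2.2.**

(i) (Prékopa (1973)) *A marginal of a log-concave function is log-concave.*

(ii) (Boucheron et al. (2013), Theorem 5.5) *If $g$ is $R$-Lipschitz, then $\mathbb E\,e^{s(g(b)-\mathbb Eg(b))}\le e^{s^2R^2/2}$ for all real $s$.*

(iii) (Alexandrov's theorem; see Evans & Gariepy (1992), Rockafellar & Wets (2009)) *If $\psi$ is finite and convex, then $\nabla\psi$ is differentiable almost everywhere relative to its domain, with symmetric derivative $H\ge0$. The distributional Laplacian is $\Delta\psi=\operatorname{tr}H\,db+\mu_s$, where $\mu_s\ge0$ is a singular measure.*

### 2.3. Polytopes

Let $\Omega$ be a polytope with $N$ vertices. For a face $G$, let $C_G$ be the cone of vectors $b$ for which every point of $G$ minimizes $\langle b,\cdot\rangle$ on $\Omega$. An edge $e$ has a length $\ell_e$ and a unit direction $u_e$, and $C_e\subset u_e^\perp$. Let $\gamma_e$ be the standard Gaussian measure of $C_e$ in $u_e^\perp$. The formula for the mean width of a polytope (Schneider (2014), Section 4.2) reads

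$$w=\frac1{\sqrt{2\pi}}\sum_e\gamma_e\ell_e.\tag{6}$$

Define the mean edge length $\bar\ell=\sum_e\gamma_e\ell_e/\sum_e\gamma_e$. Then

$$1\le D/\bar\ell\le\sum_e\gamma_e\le N^2.$$

Almost every $b$ has a unique minimizing vertex $v$. For such $b$, put $\delta(b)=\min_{e\ni v}|\langle b,u_e\rangle|>0$. Edges at a common vertex are not parallel, so for almost every $b$ this minimum is attained at a single edge $e(b)$.

**Lemma 2.3.** *For such $b$, we have $\langle b,x-v\rangle\ge\delta(b)\|x-v\|$ on $\Omega$, and $b=c\pm\delta(b)u_e$ with $e=e(b)$ and $c\in C_e$. Moreover,*

$$\mathbb P(\delta<\varepsilon)\le2w\varepsilon/\bar\ell.$$

PROOF. The cone $C_v$ consists of the vectors having nonnegative inner product with every edge direction leaving $v$. It therefore contains the closed ball of radius $\delta(b)$ about $b$, which gives the first inequality. The projection $c$ of $b$ on $u_e^\perp$ lies in this ball, so $c\in C_v\cap u_e^\perp=C_e$.

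Hence, up to a null set, $\{\delta<\varepsilon\}$ is covered by the prisms $C_e+(-\varepsilon,\varepsilon)u_e$. Each has probability at most $2\varepsilon\gamma_e/\sqrt{2\pi}$. Sum over $e$ and use (6). ∎

## 3. Neural network model and growth constant

Together with (2), consider the projected network

$$\dot y\in-\partial f(y)-b-N_\Omega(y),\qquad y(0)=y_0\in\Omega.\tag{7}$$

Let $M_f=\sup\{\|\xi\|:\xi\in\partial f(x),\ d_\Omega(x)\le d_\Omega(x_0)+1\}$. The next lemma is essentially Theorem 3.2 of Qin et al. (2016).

**Lemma 3.1.** *If $\lambda>M_f+\|b\|$, the state of (2) reaches $\Omega$ at a time $T_0\le d_\Omega(x_0)/(\lambda-M_f-\|b\|)$. From then on it stays in $\Omega$ and solves (7).*

PROOF. While $0<d_\Omega(x)\le d_\Omega(x_0)+1$, we have $\frac d{dt}d_\Omega(x)\le M_f+\|b\|-\lambda<0$. So $d_\Omega(x(t))$ decreases to zero within the stated time and cannot become positive again. Finally, $\partial d_\Omega\subset N_\Omega$ on $\Omega$. ∎

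**Definition 3.1.** The growth constant $\kappa(b)$ is the largest $r\ge0$ for which some $x^*\in\Omega$ satisfies

$$f_b(x)\ge f_b(x^*)+\frac r2\|x-x^*\|^2\qquad\text{for all }x\in\Omega.\tag{8}$$

For $r>0$ the set $A_r=\{\kappa\ge r\}$ is closed, and on it $x^*=x^*(b)$ is the unique optimal solution.

**Theorem 3.1.** *Let $f$ be convex, $\Omega$ compact and convex, and $b$ standard Gaussian.*

(i) *For every $r>0$, $\ \mathbb P(\kappa<r)\le wr$.*

(ii) *If $f=0$ and $\Omega$ is a polytope, then also $\mathbb P(\kappa<r)\ge1-e^{-wr}$.*

(iii) *Let $\psi(b)=-\min_\Omega f_b$, and let $\mu_s$ be the singular part of $\Delta\psi$. Then*

$$\lim_{r\downarrow0}\frac{\mathbb P(\kappa<r)}r=\int\varphi\,d\mu_s.$$

PROOF. Put

$$m_r(p)=\min_{x\in\Omega}\varphi(p-rx),\qquad J(r)=\int m_r(p)\,dp.$$

The functions $\kappa$ and $J$ are unchanged by a translation of the problem, so we may assume $0\in\Omega$. Then $h\ge0$.

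*Step 1: $\mathbb P(A_r)\ge J(r)$.* Define $\Phi_r(b)=b+rx^*(b)$ on $A_r$. Take $b,b'\in A_r$ with optimal solutions $x,x'$. Adding their inequalities (8) gives

$$\langle b-b',x-x'\rangle\le-r\|x-x'\|^2.\tag{9}$$

Expanding $\|(b-b')+r(x-x')\|^2$ now shows that $\Phi_r$ is $1$-Lipschitz.

For $p\in\mathbb R^n$ and $\bar x\in\Omega$, expansion of the square in (8) shows that the following statements are equivalent:

- $p-r\bar x\in A_r$ and $x^*(p-r\bar x)=\bar x$;
- $\bar x$ minimizes $f(x)+\langle p,x\rangle-\frac r2\|x\|^2$ on $\Omega$.

A minimizer always exists, so $\Phi_r$ maps $A_r$ onto $\mathbb R^n$. Also $m_r(\Phi_r(b))\le\varphi(b)$. Hence, for every $s>0$,

$$\{m_r>s\}\subset\Phi_r(A_r\cap\{\varphi>s\}).$$

A $1$-Lipschitz map does not increase Lebesgue measure. Integrating over $s$ proves the claim.

*Step 2: $J(r)$ for a polytope.* Since $J$ does not involve $f$, we take $f=0$. For $b\in A_r$ the point $x^*(b)$ is a vertex. Let $A_{r,v}$ be the part of $A_r$ where it equals $v$. By the equivalence above, $A_{r,v}+rv$ is the set of $p$ for which $v$ maximizes $\|p-rx\|$ on $\Omega$. These sets tile $\mathbb R^n$ up to null sets, and $m_r(p)=\varphi(p-rv)$ on each. Therefore $J(r)=\mathbb P(A_r)$.

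For fixed $r>0$ and almost every $p$, the maximizing vertex is unique. Differentiation under the integral, justified by Gaussian decay, gives

$$J'(r)=\sum_v\int_{A_{r,v}}\langle b,v\rangle\varphi(b)\,db=-\int_{A_r}h(-b)\varphi(b)\,db\ge-w.$$

Since $J$ is continuous and $J(0)=1$, we obtain $J(r)\ge1-wr$.

It follows that $A_r$ increases to a set of full measure as $r\downarrow0$, so $J'(0+)=-w$. The function $m_r(p)$ is jointly log-concave in $(p,r)$. By Lemma 2.2(i), $J$ is log-concave, and thus $J(r)\le e^{-wr}$. This proves (ii).

*Step 3: general $\Omega$.* Choose polytopes $\Omega_k\supset\Omega$ converging to $\Omega$. Then

$$J_\Omega(r)\ge J_{\Omega_k}(r)\ge1-rw(\Omega_k)\to1-rw.$$

Together with Step 1, this proves (i). Part (iii) is proved in Appendix 6.1. ∎

Step 1 adapts the classical method of sliding paraboloids, as used by Savin (2007). The integral $J$ is the counterpart of the Wills functional (Vitale (1996)), with a minimum in place of a maximum.

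**Remark 1.** Let $f=0$, and let all vertices of $\Omega$ lie on a sphere of radius $B$ about the origin. For vertices $x,v$ we have $\|x-v\|^2=-2\langle v,x-v\rangle$, and by concavity (8) only needs checking at vertices. So, almost surely, $\kappa\ge r$ exactly when adding $\frac r2\|x\|^2$ to the objective preserves the optimal solution.

Friedlander et al. (2025, Corollary 2.2) bound the probability of failure by $rB\sqrt n+r^2B^2/2$. Theorem 3.1 places it between $1-e^{-wr}$ and $wr$, where $w\le B\sqrt n$. For the cross-polytope, this replaces $\sqrt n$ by $w\le\sqrt{2\log(2n)}$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $\kappa>0$ almost surely, and the following hold.*

(i) *If $\kappa>0$ and $\lambda>M_f+\|b\|$, then for all $x$ near $x^*$ and all $\xi\in\partial F_\lambda(x)$,*

$$|F_\lambda(x)-F_\lambda(x^*)|^{1/2}\le\sqrt{2/\kappa}\,\|\xi\|.$$

*The state of (2) satisfies $\|x(t)-x^*\|\le De^{-\kappa(t-T_0)/2}$ for $t\ge T_0$.*

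(ii) *The states of (7) satisfy, for every $t>0$,*

$$\mathbb E\sup_{y_0\in\Omega}\|y(t)-x^*\|^2\le\frac{D^2w}t,\qquad\mathbb E\sup_{y_0\in\Omega}\big[f_b(y(t))-f_b(x^*)\big]\le\frac{2D^2w}{t^2}.$$

PROOF. Positivity of $\kappa$ follows from Theorem 3.1(i).

For $x\in\Omega$, put $g=f_b(x)-f_b(x^*)$. Convexity and (8) give $g\le\|\xi\|\,\|x-x^*\|\le\|\xi\|\sqrt{2g/\kappa}$. For $x\notin\Omega$ near $x^*$, we have $\|\xi\|\ge\lambda-M_f-\|b\|>0$, while the left side of the claimed inequality tends to zero as $x\to x^*$. This proves the Łojasiewicz inequality.

By (4) and (8), $\|y(t)-x^*\|^2\le D^2e^{-\kappa t}$. With Lemma 3.1, this completes (i). By Theorem 3.1(i),

$$\mathbb E\,e^{-\kappa t}=\int_0^\infty te^{-rt}\,\mathbb P(\kappa<r)\,dr\le\frac wt.$$

Finally, (4) on $[t/2,t]$ gives

$$f_b(y(t))-f_b(x^*)\le\frac{D^2}te^{-\kappa t/2}.\tag{10}$$

Taking expectations proves (ii). ∎

## 4. Linear programming problems and examples

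In this section $f=0$, and $\Omega$ is a polytope except in Example 3. Thus $M_f=0$. We discard the null set of biases with more than one optimal solution, and write $v$ for the optimal vertex.

Let $T$ be the first time from which the state of (2) stays at $v$, with $T=\infty$ if there is none. Let $\tau(b,y_0)$ be the corresponding time for (7), and put $\tau^*(b)=\sup_{y_0\in\Omega}\tau(b,y_0)$. By (4) and Lemma 2.3, the distance from $y(t)$ to $v$ decreases at rate at least $\delta(b)$ until it vanishes. Hence

$$\tau(b,y_0)\le\|y_0-v\|/\delta(b).\tag{11}$$

If $\|b\|>\lambda$, then (2) has no equilibrium and $T=\infty$. If $\|b\|<\lambda$, Lemma 3.1 gives

$$T=T_0+\tau(b,x(T_0))\le\frac{d_\Omega(x_0)}{\lambda-\|b\|}+\tau^*(b).\tag{12}$$

In that case $\tau^*$ is the worst settling time of (2) over feasible initial points.

### 4.1. Bounds on the settling time

**Theorem 4.1.** *Let $f=0$, let $\Omega$ be a polytope with $N\ge2$ vertices, and let $t>0$.*

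(i) *We have*

$$1-e^{-2w/t}\le\mathbb P(\tau^*>t)\le\frac{4w}t\Big(1+\log\frac D{\bar\ell}\Big)\le\frac{4w}t(1+2\log N).$$

(ii) *For every fixed $x_0\in\mathbb R^n$ and $\lambda>0$,*

$$\mathbb P(T\le t)\le\exp\Big\{-\frac wt\Big(1-\frac R{\sqrt{2wt}}\Big)_+^2\Big\}.$$

*The same bound holds for $\tau(b,y_0)$ with any fixed $y_0\in\Omega$.*

PROOF. (i) For any $y_0\in\Omega$, the Cauchy–Schwarz inequality and Lemma 2.1 give

$$\|y_0-v\|^2\le\tau^*\int_0^{\tau^*}\|\dot y\|^2\,dt=\tau^*\langle b,y_0-v\rangle.$$

Hence $\kappa\ge2/\tau^*$, and the lower bound follows from Theorem 3.1(ii).

Now fix $r>0$. By Theorem 3.1(i) and Lemma 2.3, with probability at least $1-2wr$ we have both $\kappa\ge r$ and $\delta\ge r\bar\ell/2$. On this event, (4) shows that $\varrho=\|y-v\|$ satisfies

$$\dot\varrho\le-\frac r2\max\{\varrho,\bar\ell\}\qquad\text{while }\varrho>0.$$

So $\varrho$ falls to $\bar\ell$ within time $\frac2r\log(D/\bar\ell)$, and then to zero within time $2/r$. Taking $r=\frac2t(1+\log(D/\bar\ell))$ gives the upper bound.

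(ii) Translate so that $\Omega$ lies in the ball of radius $R$ about the origin. By (5), the state $X(b)$ at time $t$ is a $t$-Lipschitz function of $b$. Let $G_v$ be the set of $b$ whose optimal vertex is $v$ and for which $X(b)=v$. Put $G=\bigcup_vG_v$, which contains $\{T\le t\}$. We may assume $\mathbb P(G)=e^{-L}>0$.

For $0<r<1/t$, the sets $G_v+rv$ are disjoint. Indeed, $b+rv=b'+rv'$ with $b\in G_v$ and $b'\in G_{v'}$ implies $\|v-v'\|\le tr\|v-v'\|$, so $v=v'$. Therefore, by Jensen's inequality,

$$1\ge\sum_v\int_{G_v}\varphi(b+rv)\,db\ge e^{-r^2R^2/2}\,\mathbb E\big[1_Ge^{rh(-b)}\big]\ge\exp\big(-L-\tfrac12r^2R^2+r\bar h\big),$$

where $\bar h=\mathbb E[h(-b)\mid G]$.

Since $h$ is $R$-Lipschitz, Lemma 2.2(ii) and Jensen's inequality give $-L+s(w-\bar h)\le s^2R^2/2$ for all $s>0$. Thus $\bar h\ge w-R\sqrt{2L}$. Combining the two estimates,

$$\big(\sqrt L+rR/\sqrt2\big)^2\ge rw.$$

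Let $r\uparrow1/t$. The same proof applies to (7). ∎

The first example shows that both lower bounds on the settling time are asymptotically exact.

**Example 1.** Let $\Omega=[0,1]^n$, so that $w=n/\sqrt{2\pi}$ and $R=\sqrt n/2$. The coordinates of (7) decouple, and $\tau^*=1/\min_i|b_i|$. For fixed $s>0$, as $n\to\infty$,

$$\mathbb P(\tau^*\le sw)\to e^{-2/s},\qquad\mathbb P(\tau(b,0)\le sw)\to e^{-1/s}.$$

These are the limits of the bounds in Theorem 4.1(i) and (ii).

The second example shows that the logarithm is necessary.

**Example 2.** Let $\Omega$ be the regular $N$-gon inscribed in the unit circle, with $N\ge8$. Then $w\le\sqrt{\pi/2}$. Number the edges on one side of $v$ consecutively, starting at $v$. The outer normal of edge $j$ makes an angle less than $2\pi j/N$ with $-b$.

For $j\le N/4$ this angle is acute, so a state on edge $j$ slides towards $v$ along the edge, with speed at most $2\pi j\|b\|/N$. Each edge has length at least $4/N$. Consequently

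$$\tau^*\ge\frac2{\pi\|b\|}\sum_{j\le N/4}\frac1j\ge\frac{2\log(N/4)}{\pi\|b\|}.$$

The median of $\tau^*$ therefore has order $w\log N$.

### 4.2. Exact tail of the settling time

**Theorem 4.2.** *Let $f=0$, and let $\Omega\subset\mathbb R^n$, $n\ge2$, be a polytope with at least two vertices.*

(i) *Formula (3) holds for every $x_0\in\mathbb R^n$ and every $\lambda>0$.*

(ii) *For every $y_0\in\Omega$, the state of (7) satisfies*

$$\lim_{t\to\infty}t\,\mathbb P(\tau(b,y_0)>t)=w,\qquad\liminf_{t\to\infty}t^2\,\mathbb E\langle b,y(t)-v\rangle\ge\frac1{24\sqrt{2\pi}}\sum_e\gamma_e\ell_e^3.$$

The proof is given in Appendix 6.2.

**Remark 2.** The second term of (3) vanishes when $x_0\in\Omega$. It is positive when $x_0\notin\Omega$, because its continuous integrand equals $2d_\Omega(x_0)$ at $U=\nabla d_\Omega(x_0)$. So all feasible initial points have the same tail constant, and every infeasible one has a larger constant. In all cases $\mathbb E[T\mid T<\infty]=\infty$.

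**Remark 3.** The proof of Theorem 4.1(ii) uses only that the output at time $t$ is $t$-Lipschitz in $b$. Any solver with this stability property therefore fails to output the optimal vertex with probability at least $(1-o(1))w/t$ as $t\to\infty$. By Theorem 4.2(ii), the projected network attains this bound from every initial point.

The last example shows that finite-time convergence does not imply fast convergence on average.

**Example 3.** Let $\Omega$ be the unit ball in $\mathbb R^n$, $n\ge2$. Then $x^*=-b/\|b\|$, and (8) holds with $r=\|b\|$. By (10), the mean optimality gap of (7) is at most

$$\frac4t\,\mathbb E\,e^{-\|b\|t/2}=O(t^{-n-1}).$$

On any polytope with at least two vertices, the state of (7) settles in finite time almost surely. Yet by Theorem 4.2(ii), its mean gap has order $t^{-2}$, the slowest order that Theorem 3.2 allows for any convex program.

## 5. Conclusions

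For linear programs with standard Gaussian bias, the settling time of the distance-penalty network has an explicit $1/t$ tail. The Gaussian width of the polytope determines the typical worst time from a feasible start, up to a logarithmic factor that cannot be removed in general. For arbitrary convex objectives, the same width controls the Łojasiewicz constant and the mean convergence rate. The exact tail of the settling time is established here only for linear objectives. Finding the corresponding law for quadratic programs remains open.

## 6. Appendix

### 6.1. The proof of Theorem 3.1(iii)

PROOF. The function $\psi$ is convex and Lipschitz, and $\nabla\psi(b)=-x^*(b)$ whenever the optimal solution is unique. Integration by parts against $\varphi$ and Lemma 2.2(iii) give

$$\mathbb E\operatorname{tr}H+\int\varphi\,d\mu_s=\mathbb E\langle b,\nabla\psi(b)\rangle\le w.\tag{13}$$

In particular, $\operatorname{tr}H$ is integrable.

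Fix $r>0$. The function

$$p\mapsto\min_{x\in\Omega}\big(f(x)+\langle p,x\rangle-\tfrac r2\|x\|^2\big)$$

is concave, hence differentiable almost everywhere. At a point of differentiability the minimizer is unique. By the equivalence in Step 1 of the proof of Theorem 3.1, almost every $p$ thus has exactly one preimage under $\Phi_r$.

At almost every density point of $A_r$, a Lipschitz extension of $\Phi_r=\mathrm{id}-r\nabla\psi$ has derivative $I-rH$. At these points (9) gives $H\ge rH^2$, that is, $0\le rH\le I$. The area formula (Evans & Gariepy (1992)) yields

$$1=\int_{A_r}\varphi(b-r\nabla\psi)\det(I-rH)\,db.$$

Subtracting $\mathbb P(A_r)$ and dividing by $r$,

$$\frac{\mathbb P(\kappa<r)}r=\mathbb E\left[1_{A_r}\,\frac{e^{r\langle b,\nabla\psi\rangle-r^2\|\nabla\psi\|^2/2}\det(I-rH)-1}r\right].$$

Since $\kappa>0$ almost surely, the integrand tends almost surely to $\langle b,\nabla\psi\rangle-\operatorname{tr}H$ as $r\downarrow0$.

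Almost everywhere on $A_r$ we have $0\le\det(I-rH)\le1$ and $1-\det(I-rH)\le r\operatorname{tr}H$. For $r\le1$, the integrand is therefore bounded in absolute value by $Ce^{C\|b\|}+\operatorname{tr}H$, where $C$ depends only on $\Omega$. Dominated convergence and (13) finish the proof. ∎

### 6.2. The proof of Theorem 4.2

PROOF. Up to a null set, $\{T<\infty\}=\{\|b\|<\lambda\}$. All events in Steps 1–3 are intersected with $\{\|b\|<\lambda\}$. Write $d_0=d_\Omega(x_0)$ and $T=T_0+T_1$, as in (12).

*Step 1: the time outside $\Omega$.* For $t<T_0$ we have $\dot x=-b-\lambda\nu$, where $\nu=\nabla d_\Omega(x)$ is a unit vector. Hence

$$\frac d{dt}\big(\lambda d_\Omega(x)-\langle b,x\rangle\big)=-\langle\lambda\nu-b,\lambda\nu+b\rangle=-(\lambda^2-\|b\|^2).$$

For a one-point target, this is the classical first integral of Bouguer's pursuit problem (see Nahin (2007)). Integration gives

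$$(\lambda^2-\|b\|^2)T_0=a(b)+\langle b,x(T_0)-v\rangle,\qquad a(b)=\lambda d_0-\langle b,x_0\rangle-h(-b).$$

The term $\langle b,x(T_0)-v\rangle$ is nonnegative. When $T_0>0$, (4) bounds it by $K/T_0$, where $K=\frac12\max_{z\in\Omega}\|x_0-z\|^2$. Therefore

$$a(b)>(\lambda^2-\|b\|^2)t\ \Longrightarrow\ T_0>t\ \Longrightarrow\ a(b)+K/t>(\lambda^2-\|b\|^2)t.\tag{14}$$

Write $b=-(\lambda-s/t)U$ with $0<s<\lambda t$. Then

$$t\,\mathbb P(T_0>t)=\mathbb E\int_0^{\lambda t}1_{\{T_0>t\}}\,\rho_n(\lambda-s/t)\,ds.$$

We have $(\lambda^2-\|b\|^2)t=s(2\lambda-s/t)\ge\lambda s$. By (14), only a bounded range of $s$ contributes when $t\ge1$. Also by (14), the indicator converges almost everywhere to that of $\{2\lambda s<a(-\lambda U)\}$. Dominated convergence gives

$$t\,\mathbb P(T_0>t)\to\frac{\rho_n(\lambda)}2\,\mathbb E\big(d_0+\langle U,x_0\rangle-h(U)\big)_+.\tag{15}$$

*Step 2: the time inside $\Omega$.* By (11), $T_1>t$ forces $\delta(b)<D/t$. We split according to the edge $e(b)$ and use Lemma 2.3. With $b_t=c+(s/t)u_e$,

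$$t\,\mathbb P(T_1>t)=\sum_e\int_{C_e}\int_{-D}^D1_{\{\|b_t\|<\lambda,\ e(b_t)=e,\ T_1(b_t)>t\}}\,\frac{e^{-s^2/(2t^2)}}{\sqrt{2\pi}}\,ds\,d\gamma(c),\tag{16}$$

where $\gamma$ is the standard Gaussian measure on $u_e^\perp$.

Biases with $\|c\|\ge\lambda$ contribute nothing. Fix $s\neq0$ and $c$ in the relative interior of $C_e$ with $\|c\|<\lambda$. The optimal set for the bias $c$ is exactly $e$. For large $t$, the optimal vertex $v$ for $b_t$ is the endpoint of $e$ in the direction $-su_e$. The other edges at $v$ have slopes bounded away from zero, so $e(b_t)=e$ and $\delta(b_t)=|s|/t$. By Lemma 3.1, $T_0(b_t)$ stays bounded.

Let $x_c$ be the state of (2) with bias $c$. Once it is feasible, (4) shows that its optimality gap tends to zero and that its distance to each point of $e$ is nonincreasing. So it converges to some $z\in e$. Put $\ell=\|z-v\|$. We claim that

$$T_1(b_t)/t\to\ell/|s|.\tag{17}$$

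Given $\varepsilon>0$, choose $t_1$ such that $\|x_c(t_1)-z\|<\varepsilon$ and $t_1>T_0(b_t)$ for all large $t$. By (5), $\|x_{b_t}(t_1)-z\|<2\varepsilon$ for large $t$.

Let $\bar y$ start at $z$, move along $e$ with velocity $-(s/t)u_e$, and stop on reaching $v$. Since $-c\in N_\Omega$ at every point of $e$, this curve solves (7) with bias $b_t$. By (5) again,

$$\|x_{b_t}(t_1+\theta)-\bar y(\theta)\|<2\varepsilon\qquad\text{for all }\theta\ge0.\tag{18}$$

The state cannot be at $v$ while $\bar y$ is farther than $2\varepsilon$ from $v$. When $\bar y$ reaches $v$, (11) shows that the state needs at most $2\varepsilon t/|s|$ more time. Thus

$$\frac{(\ell-2\varepsilon)t}{|s|}\le T(b_t)\le t_1+\frac{(\ell+2\varepsilon)t}{|s|}.$$

Since $T_0(b_t)$ is bounded and $\varepsilon$ is arbitrary, (17) follows.

The point $z$ does not depend on $s$. So $\ell$ takes one value $\ell_+(c)$ for $s>0$ and one value $\ell_-(c)$ for $s<0$, and

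$$\ell_+(c)+\ell_-(c)=\ell_e.$$

By (17), the indicator in (16) converges almost everywhere to that of $\{\|c\|<\lambda,\ -\ell_-<s<\ell_+\}$. This interval has length $\ell_e$ wherever $z$ lies, which is why the initial point drops out. Since $C_e$ is a cone, its part with $\|c\|<\lambda$ has measure $\gamma_e\,\mathbb P(\chi_{n-1}<\lambda)$. Dominated convergence and (6) give

$$t\,\mathbb P(T_1>t)\to w\,\mathbb P(\chi_{n-1}<\lambda).\tag{19}$$

*Step 3: adding the two times.* Fix $0<\varepsilon<1$, and let $E_t=\{T_0>\varepsilon t,\ T_1>\varepsilon t\}$. The function $\delta$ is positively homogeneous. For large $t$, Lemma 3.1 and (11) show that on $E_t$

$$0<\lambda-\|b\|<\frac{d_0}{\varepsilon t},\qquad\delta\Big(\frac b{\|b\|}\Big)<\frac{2D}{\lambda\varepsilon t}.$$

The norm and the direction of $b$ are independent. The first condition has probability $O(1/t)$ and the second has probability $o(1)$, so $\mathbb P(E_t)=o(1/t)$. Moreover,

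$$\{T_0>t\}\cup\{T_1>t\}\subset\{T>t\}\subset\{T_0>(1-\varepsilon)t\}\cup\{T_1>(1-\varepsilon)t\}\cup E_t,$$

and the two events on the left intersect inside $E_t$. Using (15) and (19), and then letting $\varepsilon\downarrow0$, proves (i).

*Step 4: the projected network.* Step 2 applies to (7), with $T_0=0$ and no restriction on $\|b\|$. This gives $t\,\mathbb P(\tau>t)\to w$.

For the bias $b_t$, Lemma 2.3 and (18) give

$$\liminf_{t\to\infty}t\,\langle b_t,y(t)-v\rangle\ge|s|\,(\ell_\pm-|s|)_+.$$

Apply Fatou's lemma in the coordinates of (16). We obtain

$$\liminf_{t\to\infty}t^2\,\mathbb E\langle b,y(t)-v\rangle\ge\frac1{\sqrt{2\pi}}\sum_e\int_{C_e}\frac{\ell_+^3+\ell_-^3}6\,d\gamma.$$

Since $\ell_+^3+\ell_-^3\ge\ell_e^3/4$, this proves (ii). ∎
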